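# Relaxation time of the Gibbs sampler for Bayesian nonparametric principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian nonparametric principal component analysis (BNP-PCA) is fitted by a Gibbs sampler that redraws each principal direction in the orthogonal complement of the others. None of these moves turns one direction towards another. This paper determines how, and how fast, the sampler rotates the directions inside their span. The rotation is a holonomy: it is the signed area swept by the fluctuations of the subspace. For the matrix Bingham posterior of the directions given $N$ observations, the maximal correlation between draws $Nt$ sweeps apart tends to $e^{-\gamma t}$, with an explicit $\gamma$. Under a spiked covariance model, stronger signals make the sampler slower. The fluid and diffusion limits of the chain are derived. The complete BNP-PCA sampler, with births and deaths of components, is shown to need at least of order $N/\log^2N$ sweeps to decorrelate. Finally, adding plane rotations to the column updates makes the relaxation time bounded if and only if every pair of directions is rotated.

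## 1 Introduction

Principal component analysis (PCA) returns a subspace and an ordered orthonormal basis of it. The BNP-PCA model of Elvira, Chainais and Dobigeon (2017) gives a posterior distribution for both. Its authors use the basis as well as the subspace: they measure the alignment of each sampled direction with the truth, and interpret the image obtained by projecting on it.

Their sampler redraws each direction $p_k$ on the unit sphere orthogonal to the other active directions. Hence $p_k$ can leave the current span, but cannot move towards another $p_l$. How does the sampler rotate the components inside their span, and how long does this take?

The column update is due to Hoff (2009). He observed that the chain is reducible when the number $K$ of directions equals the dimension $D$, and proposed two-column updates for that case. For $K<D$ it is irreducible. Chaudhuri et al. (2013) noted that it comes without a convergence-time guarantee, and Jauch et al. (2021) found high autocorrelations numerically. Mixing bounds are available for other algorithms on such spaces, including Langevin dynamics (Gheissari et al., 2026; Capel et al., 2026) and geodesic Metropolis (arXiv:2612.42045). We know of no earlier determination of the order of the relaxation time of the column sampler.

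General theory suggests a fast answer. The posterior is asymptotically Gaussian, and Gibbs samplers for such posteriors usually need a bounded number of sweeps (Roberts and Sahu, 1997; Ascolani and Zanella, 2024). That theory requires the updated directions to span the parameter space. Here they miss $K(K-1)/2$ dimensions. We show that, for components with signal-to-noise ratios $\delta_1^2>\dots>\delta_K^2$, the relaxation time is asymptotic to

$$
\frac{N}{(D-K)\,\min_{k<K}\big(\delta_{k+1}^{-2}-\delta_k^{-2}\big)^2}\quad\text{sweeps.}\tag{1}
$$

The proofs adapt several classical ideas. Reaching a missing direction through small loops is basic in sub-Riemannian geometry (Montgomery, 2002), and is used for random walks by Lebeau and Michel (2015). Averaging through a Poisson equation is standard (Ethier and Kurtz, 1986). The reduction to one harmonic oscillator per critical point follows Simon (1983), and convergence across varying Hilbert spaces follows Kuwae and Shioya (2003).

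Section 2 collects preliminaries and Section 3 recalls the sampler. Section 4 states the results, which Section 5 applies to the original experimental settings. Section 6 concludes. Proofs are in the appendices, and Table 1 lists the main symbols.

| Symbol | Description |
|---|---|
| $N,\ D,\ K$ | numbers of observations, coordinates and active directions |
| $P=[p_1,\dots,p_K]$ | orthonormal frame |
| $R,\ W$ | rotation inside, and rescaled tilt out of, the principal subspace |
| $G_{ij}(s)$ | plane rotation taking $e_i$ to $e_i\cos s+e_j\sin s$ |
| $E_k,\ T$ | operators of one column update and of one sweep |
| $\tilde O(x)$ | a quantity bounded by $Cx(\log N)^C$ |

*Table 1. Main symbols.*

## 2 Preliminaries

### 2.1 Coordinates on the Stiefel manifold

Fix $2\le K<D$. A frame is a $D\times K$ matrix with $P^TP=I$. If its upper $K\times K$ block is invertible, the polar decomposition gives

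$$
P=\begin{bmatrix}R\,(I-W^TW/N)^{1/2}\\ W/\sqrt N\end{bmatrix},\qquad R\in\mathcal O_K,\quad W=[w_1,\dots,w_K].\tag{2}
$$

We will also use that any two orthonormal pairs $(p,p')$ and $(e,e')$ satisfy

$$
\langle p,e'\rangle+\langle p',e\rangle=-\langle p-e,\,p'-e'\rangle.\tag{3}
$$

Thus, near $(e,e')$, fixing $p'$ fixes $\langle p,e'\rangle$ up to second order.

### 2.2 Products of Gibbs steps

A Gibbs step is a conditional expectation, hence an orthogonal projection of $L^2$. For a product $T=E_1\cdots E_J$ of such steps,

$$
\mathcal E(f):=\sum_i\|f-E_if\|^2\le J^2\big(\|f\|^2-\|Tf\|^2\big).\tag{4}
$$

Indeed, put $f_i=E_i\cdots E_Jf$ and $f_{J+1}=f$. Then $\|f-E_if\|\le\|f-f_i\|$ and $\sum_i\|f_i-f_{i+1}\|^2=\|f\|^2-\|Tf\|^2$.

Next let $T_1,\dots,T_J$ be Markov operators with a common invariant law, and let $\mathcal G$ index some of them that are Gibbs steps. If $\|f\|=1$, then

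$$
1-\langle f,T_1\cdots T_Jf\rangle\le\Big(\sum_{i\in\mathcal G}\|f-T_if\|^2\Big)^{1/2}+\sum_{i\notin\mathcal G}\|f-T_if\|.\tag{5}
$$

To see this, write the left side as $\sum_i\langle g_i,f-T_if\rangle$ with $g_i=T_{i-1}^*\cdots T_1^*f$. For $i\in\mathcal G$, one may replace $g_i$ by $g_i-g_{i+1}$. Since $\sum_{i\in\mathcal G}\|g_i-g_{i+1}\|^2\le1$, the Cauchy–Schwarz inequality gives (5).

## 3 The BNP-PCA sampler

### 3.1 Latent factor model

The model for $Y=[y_1,\dots,y_N]$ is

$$
y_i=P(z_i\odot x_i)+\epsilon_i,\qquad x_{ki}\sim\mathcal N(0,\delta_k^2\sigma^2),\qquad\epsilon_i\sim\mathcal N(0,\sigma^2I).
$$

The frame is uniform, the $\delta_k^2$ are shifted inverse gamma, and $\sigma^2$ has Jeffreys' prior. The binary matrix $Z$ follows an Indian buffet process whose parameter $\alpha$ is fixed or has prior $d\alpha/\alpha$. We restrict $Z$ to between $1$ and $D$ nonzero rows, since $d\alpha/\alpha$ gives infinite mass to the empty matrix.

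Put $b_k=\delta_k^2/(1+\delta_k^2)$. With the $x_i$ integrated out, the conditional density of the frame is proportional to

$$
\exp\Big(\frac1{2\sigma^2}\sum_kb_k\sum_iz_{ki}\langle p_k,y_i\rangle^2\Big).\tag{6}
$$

### 3.2 Column sampler

When every observation uses all $K$ directions, (6) is the matrix Bingham law

$$
\pi_N(dP)\propto e^{NV(P)}dP,\qquad V(P)=\frac12\sum_kb_k\,p_k^TAp_k,\qquad A=\frac{YY^T}{N\sigma^2}.
$$

We use a basis in which $A=\operatorname{diag}(a_1,\dots,a_D)$. The $a_j$ and $b_k$ may depend on $N$. We assume that they converge to limits satisfying

$$
a_1>\dots>a_K>a_{K+1}\ge\dots\ge a_D,\qquad b_1>\dots>b_K>0.\tag{7}
$$

All limiting objects are evaluated at these limits.

A sweep draws $p_1,\dots,p_K$ in turn from their exact conditional laws. Its operator is $T=E_1\cdots E_K$, where $E_k$ integrates out $p_k$. Every draw has a fresh random sign, so we identify columns up to sign. Along a path, we choose each new column to have a nonnegative scalar product with the old one.

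## 4 Sampler: theoretical properties

### 4.1 Relaxation time

Let $\rho_N(n)$ be the norm of $T^n$ on the centred functions of $L^2(\pi_N)$. It is the largest correlation between a function of $P^{(0)}$ and a function of $P^{(n)}$ in the stationary chain. Put

$$
m(x)=\sum_{j>K}\frac1{x-a_j},\qquad\gamma=\min_{k<K}\Big(\frac1{b_{k+1}}-\frac1{b_k}\Big)\big(m(a_{k+1})-m(a_k)\big)>0.
$$

**Theorem 1.** *Under (7), for every $t>0$,*

$$
\lim_{N\to\infty}\rho_N(\lfloor Nt\rfloor)=e^{-\gamma t}.
$$

*Proof.* See Appendix C.

The relaxation time, defined as the first $n$ with $\rho_N(n)\le1/e$, is therefore asymptotic to $N/\gamma$. The statement covers all functions of the frame, including those supported far from the mode.

Suppose the data follow the spiked model, that is, the model of Section 3.1 with all $z_{ki}=1$, and that $\delta_k^2$ and $\sigma^2$ are set to their true values. Almost surely $a_k\to1+\delta_k^2$ for $k\le K$ and $a_j\to1$ for $j>K$. Then $m(a_k)=(D-K)\delta_k^{-2}$ and $1/b_k=1+\delta_k^{-2}$, which gives (1).

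### 4.2 Motion inside the principal subspace

Let $A_1=\operatorname{diag}(a_1,\dots,a_K)$ and $A_2=\operatorname{diag}(a_{K+1},\dots,a_D)$. For $R\in\mathcal O_K$, put $M=R^TA_1R$ and $Q_k=M_{kk}I-A_2$. The *frozen chain* at $R$ maps $W$ to $W'$ by the successive draws

$$
w_k\ \leftarrow\ \mathcal N\Big(-Q_k^{-1}\sum_{l\ne k}M_{kl}w_l,\ (b_kQ_k)^{-1}\Big),\qquad k=1,\dots,K.\tag{8}
$$

The signed areas of one sweep form the skew-symmetric matrix

$$
\Omega_{kl}(W,W')=\langle w_k',w_l\rangle-\tfrac12\langle w_k,w_l\rangle-\tfrac12\langle w_k',w_l'\rangle,\qquad k<l.\tag{9}
$$

The frozen chain has a unique stationary law (Appendix A). Let $\bar\Omega(R)$ be the stationary mean of $\Omega$.

For a permutation $\tau$ of $\{1,\dots,K\}$, let $R_\tau$ have columns $e_{\tau(k)}$. Near $R_\tau$, write $R=R_\tau\exp(\Theta/\sqrt N)$ with $\Theta$ skew-symmetric, and put

$$
\Sigma_k^\tau=b_k^{-1}(a_{\tau(k)}I-A_2)^{-1},\qquad d_{kl}^\tau=\operatorname{tr}(\Sigma_k^\tau\Sigma_l^\tau),\qquad h_{kl}^\tau=(b_k-b_l)(a_{\tau(k)}-a_{\tau(l)}).
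$$

Partial fractions give

$$
d_{kl}^\tau h_{kl}^\tau=\Big(\frac1{b_l}-\frac1{b_k}\Big)\big(m(a_{\tau(l)})-m(a_{\tau(k)})\big).\tag{10}
$$

**Theorem 2.** *Assume (7), and start the sampler from deterministic frames with $W^{(0)}$ bounded.*

*(i) If $R^{(0)}\to R_0$, then $R^{(\lfloor Nt\rfloor)}$ converges in probability, locally uniformly in $t$, to the solution of*

$$
\dot R=R\,\bar\Omega(R),\qquad R(0)=R_0,
$$

*and $W^{(\lfloor Nt\rfloor)}/\sqrt N\to0$ in the same sense. Along this flow, $\sum_kb_kM_{kk}$ increases strictly unless $R$ is a signed permutation matrix.*

*(ii) If $R^{(0)}=R_\tau\exp(\Theta^{(0)}/\sqrt N)$ and $\Theta^{(0)}$ converges, then $\Theta^{(\lfloor Nt\rfloor)}$ converges in law to the solution of*

$$
d\Theta_{kl}=-d_{kl}^\tau h_{kl}^\tau\,\Theta_{kl}\,dt+\sqrt{2d_{kl}^\tau}\,dB_{kl},\qquad k<l,\tag{11}
$$

*with independent Brownian motions $B_{kl}$. For fixed $t>0$, $W^{(\lfloor Nt\rfloor)}$ converges jointly to an independent variable of law $\bigotimes_k\mathcal N(0,\Sigma_k^\tau)$. Part (ii) also holds for sweeps in reverse order.*

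*Proof.* See Appendix A.

By (i), a run of $o(N)$ sweeps started at *any* orthonormal basis of the principal subspace returns that basis, up to $o(1)$. Individual components therefore depend on the initialization even when the subspace is correct.

The drift exists because the draws (8) have different temperatures $1/b_k$, so that the frozen chain circulates. This is the mechanism of the Brownian gyrator of Filliger and Reimann (2007). The resulting flow diagonalizes $M$, as does the flow of Brockett (1991).

### 4.3 The complete sampler

BNP-PCA also updates $Z$, $\delta$, $\sigma^2$ and $\alpha$, and it creates or deletes directions used by a single observation. Call a sampler *admissible* if each sweep is a fixed sequence of:

- at most $D$ column updates from (6), an update being skipped if its column is absent;
- polynomially many other steps in $N$, each of which preserves the posterior and leaves in place, up to sign and label, every direction used by at least two observations.

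This is the structure of Algorithm 2 of Elvira et al. (2017).

**Theorem 3.** *Let the data follow the spiked model with $2\le K_*<D$ components of distinct positive strengths. For an admissible sampler started from the full posterior, there is a constant $C$ such that the following holds with probability tending to one. Some bounded nonconstant function $f$ of the state satisfies*

$$
\operatorname{Corr}\big(f^{(0)},f^{(n)}\mid Y\big)\ge1-C\sqrt{n/N}\,\log N\qquad\text{for all }n\ge1.
$$

*Proof.* See Appendix E.

Outside a negligible set, $f$ is the rescaled coordinate of the leading component along the second sample eigenvector. The theorem does not require the posterior of $K$ to be consistent.

### 4.4 Adding rotations

Put $\mu_{kl}=p_k^TAp_l$. The *rotation step* for a pair $k<l$ replaces $P$ by $PG_{kl}(s)$, where $s$ has density proportional to

$$
\exp\Big(\frac N4(b_k-b_l)\big[(\mu_{kk}-\mu_{ll})\cos2s+2\mu_{kl}\sin2s\big]\Big).\tag{12}
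$$

This is a Gibbs step for $\pi_N$, and it needs one von Mises draw. Such moves are known: see Hoff (2009) for $K=D$, and Kim and Lee (2026). The next result says exactly which ones are needed.

**Theorem 4.** *Assume (7), and append to each sweep of the column sampler the rotation steps of a fixed set of pairs.*

*(i) If the set contains every pair, then $\limsup_N\rho_N(1)<1$.*

*(ii) If it misses a pair, then $\rho_N(n)\ge1-C\sqrt{n/N}$ for all $n$ and all large $N$.*

*Proof.* See Appendix D.

In particular, rotating only neighbouring components is not enough when $K\ge3$.

## 5 Application to the original experiments

Section 6.2 of Elvira et al. (2017) takes $\delta_k^2=50/k$ and $K=\sqrt D$, and runs 1100 sweeps. For these values $\gamma=(D-K)/2500$.

| | $N=100$ | $N=1000$ | $N=5000$ |
|---|---|---|---|
| $D=16$ | $2.1\times10^4$ | $2.1\times10^5$ | $1.0\times10^6$ |
| $D=25$ | $1.3\times10^4$ | $1.3\times10^5$ | $6.3\times10^5$ |
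| $D=36$ | $8.3\times10^3$ | $8.3\times10^4$ | $4.2\times10^5$ |

*Table 2. Leading-order relaxation time $N/\gamma$ of the column sampler, in sweeps.*

These are values of the asymptotic formula, not simulations. They suggest that such runs are much too short to explore the posterior of individual directions. They do not contradict the reported estimates of the subspace or its dimension. Note also that multiplying every $\delta_k^2$ by $10$ multiplies (1) by $100$.

## 6 Conclusion

The column sampler rotates principal components only through the areas swept by their fluctuations outside the principal subspace. Its relaxation time is asymptotic to $N/\gamma$, and $K(K-1)/2$ von Mises draws per sweep make it bounded. The other moves of BNP-PCA do not remove the slowdown, although for the complete sampler we have proved only a lower bound, with a logarithmic loss. Tied leading eigenvalues and dimensions growing with $N$ are not covered.

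## Appendix A. Scaling limits

### A.1 Two lemmas

**Lemma 1.** *Update column $k$ of a frame with $|W|\le\log^2N$. The law of $w_k'$ is within $\tilde O(1/N)$ of (8) in total variation. Except with probability $O(e^{-c\log^2N})$, $w_k'$ lies within $\log N$ of the mean in (8), and*

$$
R^TR'=I+\Omega^{(k)}/N+\tilde O(N^{-2}).
$$

*Here $\Omega^{(k)}$ is skew-symmetric, vanishes outside row and column $k$, and has $\Omega^{(k)}_{kl}=\frac12\langle w_k'-w_k,w_l\rangle$ for $l\ne k$.*

*Proof.* Let $X$ be the upper block of $P$ without column $k$. Let $v=Re_k+\tilde O(1/N)$ be the unit normal to its range, and put

$$
\Gamma=X(X^TX)^{-1}W_{-k}^T/\sqrt N=N^{-1/2}\sum_{l\ne k}Re_l\,w_l^T+\tilde O(N^{-3/2}).
$$

Up to sign, the possible new columns are $p'=(c_uv-\Gamma u,\ u)$, where $u=w_k'/\sqrt N$ and $c_u=(1-|u|^2-|\Gamma u|^2)^{1/2}$. They satisfy

$$
p'^TAp'-v^TA_1v=-u^T\big((v^TA_1v)I-A_2\big)u-2c_u\,v^TA_1\Gamma u+O(|\Gamma u|^2).
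$$

For $|w_k'|\le\log^3N$, $N$ times this expression equals

$$
-w_k'^TQ_kw_k'-2\sum_{l\ne k}M_{kl}\langle w_l,w_k'\rangle+\tilde O(1/N),
$$

and the surface element is constant up to a factor $1+\tilde O(1/N)$. For larger $|w_k'|$, $N$ times the expression is at most $-c\log^6N$, because $v^TA_1v\ge a_K>a_{K+1}$. This proves the claims on $w_k'$.

Put $H=(I-W^TW/N)^{1/2}$. The other columns are unchanged, so $R^TR'H'e_l=He_l$ for $l\ne k$. With the sign convention, this gives $R^TR'=I+\tilde O(1/N)$. By orthogonality, $R^TR'=I+\Xi/N+\tilde O(N^{-2})$ with $\Xi$ skew-symmetric. Expanding $H$ and $H'$ gives

$$
\Xi e_l=\tfrac12(W'^TW'-W^TW)e_l+\tilde O(1/N),\qquad l\ne k,
$$

so $\Xi=\Omega^{(k)}+\tilde O(1/N)$. ∎

Write $(R_n,W_n)$ for the state after $n$ sweeps. Without noise, (8) is coordinate minimization of the positive definite form

$$
|W|_R^2=\operatorname{tr}(WMW^T)-\operatorname{tr}(W^TA_2W).
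$$

A noiseless sweep strictly decreases this form unless $W=0$. By compactness, it contracts $|\cdot|_R$ by a factor $\varrho<1$ uniform in $R$. Hence the frozen chain has a unique stationary law, a nondegenerate centred Gaussian that depends smoothly on $R$.

Fix a horizon $t$ and condition each update on the good event of Lemma 1. By induction,

$$
|W_{n+1}|_{R_{n+1}}\le(\varrho+o(1))\,|W_n|_{R_n}+C\log N,
$$

so $|W|=O(\log N)$ throughout and the lemma keeps applying. The conditioning changes the law of the first $Nt$ sweeps by $o(1)$ in total variation, and we keep it from now on. The matrices $\Omega^{(k)}$ of one sweep add up to (9), so

$$
R_{n+1}=R_n+R_n\Omega(W_n,W_{n+1})/N+\tilde O(N^{-2}).\tag{13}
$$

**Lemma 2.** *Let $g_R(W,W')$ be a polynomial with coefficients smooth in $R$, and let $\bar g(R)$ be its stationary mean under the frozen chain. For $n\le Nt$,*

$$
\sum_{i<n}\big(g_{R_i}(W_i,W_{i+1})-\bar g(R_i)\big)=\mathcal M_n+\tilde O(1),
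$$

*where $\mathcal M$ is a martingale with increments $\tilde O(1)$.*

*Proof.* On polynomials of bounded degree modulo constants, the frozen kernel is triangular with respect to the degree and has spectral radius at most $\varrho$. So there is a polynomial $\chi_R(W)$, smooth in $R$, such that

$$
g_R(W,W')-\bar g(R)+\chi_R(W')-\chi_R(W)\tag{14}
$$

has conditional mean zero under the frozen chain. By Lemma 1, its conditional mean under the sampler is $\tilde O(1/N)$. Subtracting this mean defines the increments of $\mathcal M$. The terms in $\chi$ telescope up to $\tilde O(1/N)$ per sweep, by (13). ∎

### A.2 Proof of Theorem 2

Apply Lemma 2 to $g_R=R\Omega$. By (13),

$$
R_n=R^{(0)}+\frac1N\sum_{i<n}R_i\bar\Omega(R_i)+\frac{\mathcal M_n}N+\tilde O(1/N).\tag{15}
$$

By Doob's inequality, $\max_{n\le Nt}|\mathcal M_n|=\tilde O(\sqrt N)$ with probability tending to one. Gronwall's lemma gives the convergence in (i).

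**Monotonicity.** Along the flow,

$$
\frac{d}{dt}\,\frac12\sum_kb_kM_{kk}=\sum_{k<l}(b_l-b_k)M_{kl}\bar\Omega_{kl}.
$$

Let $\ell_k$ be the log-density of the draw (8), and put

$$
\Psi(W)=\frac12\sum_kb_kw_k^TQ_kw_k+\frac12\sum_{k<l}(b_k+b_l)M_{kl}\langle w_k,w_l\rangle.
$$

During update $k$, $\ell_k+\Psi$ increases by $\frac12\sum_{l\ne k}(b_l-b_k)M_{kl}\langle w_k'-w_k,w_l\rangle$. The mean of this quantity is the contribution of $\Omega^{(k)}$ to the derivative. The mean increments of $\Psi$ cancel over a stationary sweep.

Let $\nu_k$ be the stationary law after update $k$, with $\nu_0=\nu_K$. The mean increment of $\ell_k$ is $\mathrm{KL}(\nu_{k-1}\|\nu_k)$ plus the entropy of $\nu_{k-1}$ minus that of $\nu_k$. So the derivative equals $\sum_k\mathrm{KL}(\nu_{k-1}\|\nu_k)$.

If it vanishes, the laws (8) are the conditionals of a single Gaussian law. Symmetry of its precision matrix forces $b_kM_{kl}=b_lM_{kl}$. Then $M$ is diagonal and $R$ is a signed permutation matrix.

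**Part (ii).** At $R_\tau$ the frozen draws are independent with laws $\mathcal N(0,\Sigma_k^\tau)$, so $\bar\Omega(R_\tau)=0$. For any $R$, stationarity gives

$$
\bar\Omega_{kl}=\mathbb E\langle w_k',w_l\rangle-\mathbb E\langle w_k',w_l'\rangle.
$$

Insert the conditional mean of $w_k'$ in the first term and that of $w_l'$ in the second. Replacing covariances by their values at $R_\tau$ gives

$$
\bar\Omega_{kl}(R)=-(b_k-b_l)\,d_{kl}^\tau M_{kl}+O(|R-R_\tau|^2)=-d_{kl}^\tau h_{kl}^\tau\,\Theta_{kl}/\sqrt N+O(|\Theta|^2/N).
$$

By (15) and Gronwall's lemma, $\max_n|\Theta_n|=\tilde O(1)$ with probability tending to one. Multiplying (15) by $\sqrt NR_\tau^T$ therefore gives the discretized integral form of (11), with noise $R_\tau^T\mathcal M_n/\sqrt N$ and error $o(1)$.

At $R_\tau$, the corrector for $\Omega_{kl}$ is $-\frac12\langle w_k,w_l\rangle$, and (14) becomes $\langle w_k',w_l-w_l'\rangle$. These variables are uncorrelated for distinct pairs and have variances $2d_{kl}^\tau$. Applying Lemma 2 to products of the increments shows that the predictable covariations of the noise converge to those in (11).

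A martingale whose jumps tend uniformly to zero, and whose predictable covariations converge to a linear function of time, converges to the corresponding Brownian motion (Ethier and Kurtz, 1986, Theorem 7.1.4). The solution of a linear integral equation is continuous in its input and coefficients, so (11) follows.

Since $M_{kl}=\tilde O(N^{-1/2})$ for $k\ne l$, the last sweep draws $W$ from a law within $o(1)$ of $\bigotimes_k\mathcal N(0,\Sigma_k^\tau)$, and it moves $\Theta$ by $o(1)$. This gives the joint convergence. The ordering of the $b_k$ was not used, so relabelling the columns covers the reverse sweep. ∎

## Appendix B. Compactness of slowly varying functions

For each $\tau$, use the chart $x=(\Theta,W)$ around the permutation frame with columns $e_{\tau(k)}$. By Taylor's formula, the density of $\pi_N$ in this chart is $\omega_{N,\tau}(\varphi_\tau(x)+o(1))$, locally uniformly. Here $\omega_{N,\tau}$ is a constant and

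$$
\varphi_\tau(x)=\exp\Big(-\frac12\sum_{k<l}h_{kl}^\tau\Theta_{kl}^2\Big)\prod_k\mathcal N(w_k;0,\Sigma_k^\tau).
$$

The identity frame is the unique maximum of $V$ up to signs, and it is nondegenerate. By Laplace's method, $\omega_{N,\mathrm{id}}$ has a positive limit and the other $\omega_{N,\tau}$ tend to zero. For $\tau\ne\mathrm{id}$, $\varphi_\tau$ has infinite mass.

Let $\mathcal H=\bigoplus_\tau L^2(\varphi_\tau)$. For a continuous, compactly supported $G\in\mathcal H$, let $J_NG$ equal $\omega_{N,\tau}^{-1/2}G_\tau$ in chart $\tau$ and zero elsewhere. Then $\|J_NG\|\to\|G\|$.

Write $f_N\to F$ if $\limsup_N\|f_N-J_NG\|\le\|F-G\|$ for all such $G$. In that case $\|f_N\|\to\|F\|$. If moreover the $f_N$ are centred, so is $F_{\mathrm{id}}$.

**Lemma 3.** *If $\|f_N\|\le1$ and $\mathcal E(f_N)=O(1/N)$, then a subsequence converges to some $F\in\mathcal H$.*

*Proof.* Complete $P$ uniformly to $U=[P,u_{K+1},\dots,u_D]\in\mathcal O_D$. The density $\varpi$ of $U$ with respect to Haar measure is proportional to $e^{NV}$.

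Write $f=f_N$ and $\psi=\sum_k|f-E_kf|$, so that $\|\psi\|^2\le K\mathcal E(f)$. Call $G_{kj}(s)$ *horizontal* if $k\le K<j$. Right multiplication by it leaves $E_kf$ unchanged. Hence, for horizontal $G$,

$$
|f(UG)-f(U)|\le\psi(U)+\psi(UG).\tag{16}
$$

**Step 1: loops.** If $k<l\le K$ and $|s|\le1/N$, then $G_{kl}(s)$ is a product of four horizontal rotations with angles $O(N^{-1/2})$.

Indeed, take $j=K+1$, $\eta=N^{-1/2}$ and $G=G_{lj}(\eta)G_{kl}(s)$. Then $Ge_l=G_{kj}(s_1)G_{lj}(s_2)e_l$ with

$$
\cos s_2=\cos s\cos\eta,\qquad|\tan s_1|=|\tan s|/\sin\eta,
$$

and both angles are $O(\eta)$. The rotation $G_{lj}(-s_2)G_{kj}(-s_1)G$ acts on the span of $e_k,e_l,e_j$, fixes $e_l$, and is within $O(\eta)$ of the identity. It is therefore $G_{kj}(s_3)$ with $s_3=O(\eta)$.

**Step 2: a Hardy inequality.** Define the tube

$$
\mathcal T_r=\big\{\|(I-PP^T)AP\|_F\le r/\sqrt N\big\}.
$$

A horizontal rotation of angle $O(N^{-1/2})$ maps $\mathcal T_r$ into some $\mathcal T_{r'}$. The derivative of $V$ along it is $b_kp_k^TAu_j=O(N^{-1/2})$, so it changes $\varpi$ by a bounded factor.

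Let $\zeta(U)=UG_{kl}(1/N)$ with $k<l\le K$. Step 1 and (16) give

$$
\int_{\mathcal T_r}(f\circ\zeta-f)^2\,d\pi_N\le C_r\,\mathcal E(f).
$$

Put $g=f\sqrt\varpi$ and

$$
\xi=\tfrac N2(V\circ\zeta-V)=\tfrac12(b_k-b_l)\mu_{kl}+O(1/N).
$$

Then

$$
(f\circ\zeta-f)^2\varpi=(e^{-\xi}\,g\circ\zeta-g)^2\ge(e^{-2\xi}-e^{-\xi})(g\circ\zeta)^2+(1-e^{-\xi})g^2.
$$

The map $\zeta$ preserves both $\mathcal T_r$ and Haar measure, and $\xi\circ\zeta^{-1}=\xi+O(1/N)$. So the right side integrates to $\int_{\mathcal T_r}g^2\,[(1-e^{-\xi})^2+O(1/N)]$. Since $\xi$ is bounded and $b_k-b_l$ is bounded away from zero,

$$
\int_{\mathcal T_r}N\mu_{kl}^2\,f^2\,d\pi_N\le C_r\big(N\mathcal E(f)+1\big).\tag{17}
$$

**Step 3: tightness.** Let $\lambda_k$ be the largest eigenvalue of the compression of $A$ to the orthogonal complement of the columns other than $p_k$. Put $\Delta_k=\lambda_k-\mu_{kk}\ge0$.

Under the density proportional to $e^{-\kappa\sin^2s}$ on the circle, the mean of $\kappa\sin^2s$ is bounded uniformly in $\kappa\ge0$. Expand $p_k$ in an eigenbasis of the compression, and condition on all coordinates except the top one and one other. Summing over that other coordinate gives $E_k(N\Delta_k)\le C$. Hence

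$$
\|f\,\mathbf 1\{N\Delta_k>L\}\|\le\|f-E_kf\|+\sqrt{C/L}.\tag{18}
$$

The compression of $\lambda_kI-A$ is positive semidefinite, so $|(I-PP^T)Ap_k|^2\le C\Delta_k$. Thus the set where all $N\Delta_k\le L$ lies in a tube $\mathcal T_r$.

Given $\varepsilon>0$, choose $L$ by (18) and then $L'$ by (17). For large $N$, $f$ has norm at most $\varepsilon$ outside the set where $N\Delta_k\le L$ and $N\mu_{kl}^2\le L'$ for all $k\ne l$. On this set,

$$
|Ap_k-\mu_{kk}p_k|=O(N^{-1/2}).
$$

Any limit of such frames consists of eigenvectors of $A$ and has all $\Delta_k=0$. If it omitted some $e_i$ with $i\le K$, one of its columns would have eigenvalue at most $a_{K+1}$, and that column would have $\Delta_k>0$. So the limit is a permutation frame. The first $K$ eigenvalues are simple, so the set lies within $O(N^{-1/2})$ of the permutation frames. It is thus contained in fixed compact subsets of the charts.

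**Step 4: local compactness.** Fix $\tau$ and let $F_N=\omega_{N,\tau}^{1/2}f_N$ in its chart. This sequence is bounded in $L^2_{\rm loc}$.

Extend the chart to $\mathcal O_D$ by a coordinate for the completion of the frame, also rescaled by $\sqrt N$. Neither $f$ nor $\psi$ depends on it. The full coordinate is a skew-symmetric $D\times D$ matrix $y$, with

$$
U=\operatorname{diag}(R_\tau,I)\big(I+y/\sqrt N+O(1/N)\big).
$$

Right multiplication by $e^{v/\sqrt N}$ is then a map $y\mapsto\Phi_N(y,v)$ that tends to $y+v$ in $C^2$ on compact sets.

For bounded $v$, $e^{v/\sqrt N}$ is a product of one rotation per coordinate plane, with angles $O(|v|/\sqrt N)$. Rotations among the last $D-K$ columns do not affect $f$. Cut those among the first $K$ columns into angles at most $1/N$, and apply Step 1.

This gives $O(1+\sqrt N|v|)$ horizontal rotations. All partial products lie within $O(N^{-1/2})$ of the identity and preserve Haar measure. By (16), on any ball $B$,

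$$
\|F_N\circ\Phi_N(\cdot,v)-F_N\|_{L^2(B)}\le C_B\big(1+\sqrt N|v|\big)\mathcal E(f_N)^{1/2}\le C_B'\big(|v|+N^{-1/2}\big).\tag{19}
$$

Average $F_N(\Phi_N(y,v))$ over $v$ against a smooth density supported in $\{|v|\le\varepsilon\}$. By (19), the average is within $O(\varepsilon)+o(1)$ of $F_N$ in $L^2(B)$. The change of variable $v\mapsto\Phi_N(y,v)$ shows that it is bounded in $C^1(B)$ for fixed $\varepsilon$.

The Arzelà–Ascoli theorem and a diagonal argument give a subsequence converging in $L^2_{\rm loc}$ in every chart. The limit $F$ belongs to $\mathcal H$ by Fatou's lemma, and Step 3 gives $f_N\to F$. ∎

## Appendix C. Limit of the maximal correlation

Let $\mathcal P_t$ act on $\mathcal H$ by averaging over $W$ and then applying the transition semigroup of (11) in each chart. These operators are self-adjoint contractions.

### C.1 Two lemmas

**Lemma 4.** *If $F_{\mathrm{id}}$ is centred, then $\|\mathcal P_tF\|\le e^{-\gamma t}\|F\|$. Equality holds for one of the functions $\Theta_{k,k+1}$ in the identity chart.*

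*Proof.* Each coordinate has generator $d(\partial^2-h\theta\partial)$ on $L^2(e^{-h\theta^2/2}d\theta)$. This is unitarily equivalent to the oscillator $d(\partial^2-h^2\theta^2/4+h/2)$. Its eigenvalues are $-ndh$ if $h>0$, and $-(n+1)d|h|$ if $h<0$, for $n\ge0$.

Both $1/b_k$ and $m(a_k)$ increase with $k$. By (10), the spectral gap in the identity chart is therefore $\gamma$.

For $\tau\ne\mathrm{id}$, let $k$ be the first index that is moved, and put $l=\tau^{-1}(k)$. Then $l>k$ and $\tau(k)>k$. By (10), $h_{kl}^\tau<0$ and $d_{kl}^\tau|h_{kl}^\tau|\ge\gamma$. So $\mathcal P_t$ has norm at most $e^{-\gamma t}$ on all of $L^2(\varphi_\tau)$. ∎

**Lemma 5.** *If $f_N\to F$ and $n/N\to s>0$, then $\|T^nf_N\|$ and $\|T^{*n}f_N\|$ both tend to $\|\mathcal P_sF\|$.*

*Proof.* All the operators are contractions, so it suffices to treat $f_N=J_NG$. The operator $T^{*n}T^n$ is self-adjoint, and it describes $n$ reverse sweeps followed by $n$ forward sweeps. The term $(\tau,\tau')$ of $\langle J_NG,T^{*n}T^nJ_NG\rangle$ is

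$$
\Big(\frac{\omega_{N,\tau}}{\omega_{N,\tau'}}\Big)^{1/2}\int G_\tau(x)\,\mathbb E_{\tau,x}\big[G_{\tau'}(\text{final state})\big]\,(\varphi_\tau(x)+o(1))\,dx.
$$

For $\tau=\tau'$, two applications of Theorem 2(ii) and dominated convergence give the limit $\langle G_\tau,\mathcal P_{2s}G_\tau\rangle$.

For $\tau\ne\tau'$, self-adjointness lets us start from the chart with the smaller $\omega$. The prefactor is then at most one. The expectation tends to zero, because the final state is tight in the starting chart.

The argument for $T^{*n}$ is the same. ∎

### C.2 Proof of Theorem 1

For the lower bound, approximate the extremal function of Lemma 4 by continuous, compactly supported, centred functions $G$. The mean of $J_NG$ tends to zero, so Lemma 5 gives $\liminf_N\rho_N(\lfloor Nt\rfloor)\ge e^{-\gamma t}$.

For the upper bound, work along a subsequence attaining the limit superior. Choose centred unit functions $f_N$ with

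$$
\|T^{\lfloor Nt\rfloor}f_N\|=\rho_N(\lfloor Nt\rfloor)-o(1).
$$

Fix $0<\varepsilon<t$. The sequence $\|T^nf_N\|^2$ is nonincreasing and lies in $[0,1]$. So for some $n\in[N(t-\varepsilon),Nt]$, the function $g_N=T^nf_N$ satisfies

$$
\|g_N\|^2-\|Tg_N\|^2\le\frac{2}{\varepsilon N}.
$$

By (4) and Lemma 3, along a further subsequence $g_N\to F$ and $n/N\to s\ge t-\varepsilon$. Now

$$
\|g_N\|^2=\langle f_N,T^{*n}g_N\rangle\le\|T^{*n}g_N\|.
$$

Lemmas 5 and 4 give $\|F\|^2\le e^{-\gamma s}\|F\|$. Hence

$$
\limsup_N\rho_N(\lfloor Nt\rfloor)\le\|F\|\le e^{-\gamma(t-\varepsilon)},
$$

and $\varepsilon$ is arbitrary. ∎

## Appendix D. Effect of rotation steps

**Proof of Theorem 4(i).** Suppose the claim fails. By (4), along a subsequence there are centred unit functions $f_N$ with $\mathcal E(f_N)\to0$, where $\mathcal E$ and $\psi$ now include the rotation steps. We repeat Steps 3 and 4 of Lemma 3 with two changes.

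First, the density (12) is proportional to $e^{-\kappa\sin^2(s-s_0)}$. Here $\kappa=N(b_k-b_l)\lambda/2$, and $\lambda$ is the eigenvalue gap of $A$ compressed to the plane of $p_k$ and $p_l$. On this orbit, $|\mu_{kl}|\le\lambda|\sin(s-s_0)|$. So $N\mu_{kl}^2$ has bounded conditional mean, and the argument for (18) replaces (17).

Second, (16) now holds for every plane rotation. So (19) improves to the bound $C_B\mathcal E(f_N)^{1/2}\to0$.

Thus a subsequence converges to some $F\in\mathcal H$ whose components are translation invariant, hence constant. For $\tau\ne\mathrm{id}$ the constant is zero because $\varphi_\tau$ has infinite mass. For $\tau=\mathrm{id}$ it is zero by centring. This contradicts $\|F\|=1$.

**Proof of Theorem 4(ii).** Let $(k,l)$ be a missing pair, and choose signs so that $\langle p_i,e_i\rangle\ge0$. Put

$$
f=\sqrt N\langle p_k,e_l\rangle,\qquad\tilde f=-\sqrt N\langle p_l,e_k\rangle.
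$$

Laplace's method and (3) give $\operatorname{Var}f\to1/h_{kl}^{\mathrm{id}}$ and $\|f-\tilde f\|=O(N^{-1/2})$.

Each step $T_i$ leaves $p_k$ or $p_l$ in place, so it is a projection fixing $f$ or $\tilde f$. Hence $\|f-T_if\|\le\|f-\tilde f\|$. Applying (5) to the standardized $f$ proves the claim. ∎

## Appendix E. Slow mixing of the complete sampler

We prove Theorem 3. Let $S=YY^T/N$, and let $\hat e_1,\hat e_2$ be its two leading eigenvectors. Let $\Sigma_*$ and $\sigma_*^2$ be the true covariance and noise variance. Let $\Pi$ be the posterior, and put

$$
\beta=\Pi(\sigma^2\ge\sigma_*^2/2),\qquad\varepsilon_N=\sqrt{\log N/N}.
$$

For a suitable $C_0$, with probability tending to one,

$$
\|S-\Sigma_*\|\le N^{-1/4},\qquad\sum_i|y_i|^4\le C_0N(\operatorname{tr}S)^2.\tag{20}
$$

### E.1 Localization of the posterior

Normalize the prior of all parameters other than $\sigma^2$. Consider the states where $Z$ has $K_*$ rows, all filled with ones, and $(P,\delta,\sigma^2)$ is within $1/N$ of the truth.

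The prior probability of $K=K_*$ is at least a negative power of $\log N$. Given $K$, each row is full with probability $(N\sum_{i\le N}1/i)^{-1}$, independently. So these states have prior mass at least a negative power of $N$. Under (20), their likelihood ratio to the truth is bounded below. They therefore contribute at least $N^{-C_1}$ to the integrated likelihood ratio.

Complete $P$ uniformly to $U\in\mathcal O_D$, complete $Z$ with zero rows, and put $\hat S=U^TSU$. Call a pair (state, data) *bad* if the second inequality of (20) holds but one of the following fails:

- (a) $|\hat S_{kl}|\le C_2\,\varepsilon_N\operatorname{tr}S$ for all $k\ne l$;
- (b) $\hat S_{kk}\ge\sigma^2(1-N^{-1/4})$ for all $k$;
- (c) $\hat S_{kk}\le\sigma^2(1+N^{-1/4})+\sqrt{C_0/N}\operatorname{tr}S$ whenever row $k$ of $Z$ has at most one nonzero entry.

Given the state, the entries of $U^TY$ are independent centred Gaussians with variances $\sigma^2(1+\delta_k^2z_{ki})$. Given their absolute values, Hoeffding's inequality bounds the probability of each failure of (a) by $2N^{-C_2^2/(2C_0)}$. Chi-square tail bounds handle (b) and (c); in (c), the single active term is at most $\max_i|y_i|^2/N$. So for any $q$, a large $C_2$ makes the probability of a bad pair at most $N^{-q}$ under every state.

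Badness is invariant under joint scaling of $\sigma$ and $Y$. For fixed $Y/\sigma$, the event

$$
\operatorname{tr}S/\operatorname{tr}\Sigma_*\in[1/2,2]
$$

has mass $\log4$ under $d\sigma^2/\sigma^2$. By Fubini's theorem, the integrated likelihood ratio restricted to this event has true expectation $\log4$. Its bad part has expectation at most $N^{-q}\log4$.

Apply Markov's inequality and the lower bound $N^{-C_1}$, and rename $q$. For any $q$, with probability tending to one,

$$
\Pi(\text{bad})\le N^{-q},\qquad\beta\ge N^{-C_1-1}.\tag{21}
$$

Assume (20) and (a)–(c). By (a), each column of $U$ is an eigenvector of $S$ up to a residual $O(\varepsilon_N)$. The two leading eigenvalues are isolated. So, after sign changes, two columns $p_{(1)},p_{(2)}$ lie within $C\varepsilon_N$ of $\hat e_1,\hat e_2$.

Each of them is used by at least two observations. Otherwise (b) and (c) would make its diagonal entry the smallest one up to $o(1)$, whereas the smallest one tends to $\sigma_*^2$. Moreover, if $\sigma^2<\sigma_*^2/2$, then (c) excludes zero rows, so $K=D$.

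Call a state *good* if it has two such columns, and if it has $K=D$ whenever $\sigma^2<\sigma_*^2/2$. Good states have posterior probability at least $1-N^{-q}$.

### E.2 A slow function

Put $f=\sqrt N\langle p_{(1)},\hat e_2\rangle$ on good states, and $f=0$ elsewhere.

**Variance.** Fix two active labels, and condition on everything except the angle $s$ of that pair in its plane. If $\sigma^2\ge\sigma_*^2/2$, then by (6) the law of $2s$ is von Mises with concentration $O(N)$. Its density is thus $O(\sqrt N)$.

On the arc where this pair is $(p_{(1)},p_{(2)})$, we have $|df/ds|\ge\sqrt N/2$. Summing over labels, every interval $\mathcal I$ satisfies

$$
\Pi\big(\text{good},\ \sigma^2\ge\sigma_*^2/2,\ f\in\mathcal I\big)\le C|\mathcal I|\,\beta.
$$

Take $\mathcal I$ centred at the mean of $f$, with $C|\mathcal I|=1/2$. For large $q$, (21) then gives $\operatorname{Var}f\ge c\beta$.

**Increments.** Consider a step between two good states. Steps other than column updates leave $f$ unchanged. So do column updates when $\sigma^2<\sigma_*^2/2$, since then $K=D$ and only a sign can change.

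Any other column update leaves $p_{(1)}$ or $p_{(2)}$ in place. By (3), it changes $f$ by at most $C\sqrt N\varepsilon_N^2$. Since $|f|\le\sqrt N$, stationarity gives

$$
\|f-T_if\|^2\le
\begin{cases}
C\beta\,\dfrac{\log^2N}N+8N^{1-q}&\text{for a column update,}\\[2mm]
8N^{1-q}&\text{for any other step.}
\end{cases}
$$

Apply (5) to the standardized $f$. The factor $\beta$ cancels. For $n\le N$ and large $q$, the terms in $N^{1-q}$ are negligible by (21). This gives the stated bound. For $n>N$ the bound is trivial. ∎
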